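# Bayesian Optimization with Resources over Independent Experiment Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian Optimization with Resources (BOR), experiments share a limited number of labs and consume resources that must first be made on production lines. The known guarantee for this problem concerns a search heuristic and does not bound the loss of the resulting policy. In this paper, we give a planner that is compared directly with the optimal adaptive policy. We assume finite sets of experiments and outcomes, an empty initial stock, and a prior under which experiment types are independent, with arbitrary correlation inside each type. The planner only calls a solver for one type in isolation. With an exact solver and a partition cost function, it matches, to any prescribed tolerance, the best expected improvement attainable within horizon $H$, and its expected duration is at most $25H$. The constant does not depend on the tolerance, the prior, or the numbers of types, resources, labs and lines. For arbitrary cost functions the bound is $18H$ plus twice the sum of the production times. In that generality, no polynomial-time planner achieves $O(H)$ alone, assuming the randomized Exponential Time Hypothesis. We also treat approximate solvers, regret and hard deadlines, with weaker bounds.

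## Introduction

We study how to maximize an unknown function when experiments require materials that take time to prepare. Dolatnia, Fern, and Fern (2016) formalized this problem as Bayesian Optimization with Resources (BOR). A BOR policy decides what to produce and what to test, with several activities running at once.

Their microbial fuel cell application shows the difficulty. Each strain of bacteria defines a type of experiment with its own response surface, which they model by a separate Gaussian Process (GP). Tuning one strain is an ordinary Bayesian Optimization (BO) problem. The strains, however, compete for facilities, and a good result for one changes what is worth trying for all the others. An optimal policy must in general track their joint state.

Dolatnia et al. search a pruned tree of such states and evaluate its leaves greedily. They prove that a leaf value is at least $1/3$ of the expected improvement (EI) of the best fixed set of experiments available there, or $1/(|R|+2)$ of it for a wider class of domains with $|R|$ resources. This leaves open how close a planner can come to the optimal policy. Even a constant fraction of the optimal EI would not settle the matter, because a policy can have half of that EI and arbitrarily many times the optimal regret.

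Our main contribution is that *when types are independent, single-type planning recovers the whole optimal EI at a constant expected slowdown*. Given an exact single-type solver and a partition cost function, our planner comes within any $\varepsilon>0$ of the optimal EI for horizon $H$, in expected time $25H$. The tolerance $\varepsilon$ affects only the number of bisection steps. Arbitrary cost functions add a start-up time that does not depend on $H$, and a solver that overspends by a factor $\alpha$ costs a factor $\alpha^2$. The result is a reduction, and does not make BO on a single GP tractable.

The planner announces a target outcome and a price for facility time, and each type responds with its own policy. If some type beats the target, the planner stops. Otherwise it updates the posterior and repeats. The analysis uses a property that general decision processes lack: two experimental policies can both be run, and the better result kept.

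Our second contribution is to examine the limits of this result. We transfer it to regret, with an additive term for noise, and give a hard-deadline version with a logarithmic slowdown. For one lab and noise-free outcomes, we obtain an index policy that also competes with policies of random duration. Finally, under a standard complexity assumption, we show that the start-up time cannot be dropped.

**Related Work.** Pricopie et al. (2022) study heuristics for BO with production graphs. When each independent alternative can be investigated in only one way, index policies are optimal for sequential search with priced experiments (Weitzman 1979; Dumitriu, Tetali, and Winkler 2003). Xie et al. (2024) apply this to BO with an expected budget. A type with correlated experiments instead gives a bandit superprocess, where index optimality needs a restrictive condition (Whittle 1980).

For budgeted bandits and superprocesses, relaxations yield a constant fraction of the optimal value (Guha and Munagala 2007; Ma 2018; Bowers, Lindgren, and Waggoner 2025; see also Guha 2026). For general priced selection the fraction is $1-1/e$ (Chawla, Christou, and Dang 2025). Less is known for minimization objectives such as regret. Chawla et al. (2024) obtain ratios for several specific kinds of alternative. For independent variables that are each probed once, Wang, Gupta, and Williams (2022), following Goel, Guha, and Munagala (2010), obtain a factor 4 with a hard budget enlarged doubly logarithmically in the range of values.

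Our target and price are the two multipliers in the relaxation of Guha and Munagala, and repeating with a new target resembles the descending auction of Kleinberg, Waggoner, and Weyl (2016). The new step is Proposition 1, which shows that stopping at the first success can be made lossless.

## Problem Setup

**BOR Domains.** There is a finite set $\mathcal X$ of experiments. Experiment $x$ occupies one of $L_e$ labs for time $\tau>0$ and consumes $C_r(x)$ units of each resource $r$ when it starts. Production action $A_r$ occupies one of $L_p$ lines for time $\tau_r>0$ and then yields $a_r$ units of $r$. Initially the facilities are idle and the stock is empty. Outcomes lie in a finite set, scaled into $[0,1]$.

**Independent Types.** The experiments are partitioned into types $\mathcal X_1,\dots,\mathcal X_N$. Type $i$ has a hidden parameter $\theta_i$, for example a GP sample, and these parameters are independent. Given the parameters, different runs have independent outcomes. The outcome of $x\in\mathcal X_i$ has a law depending only on $x$ and $\theta_i$, with mean $f(x)$. The likelihood factors over types, so the parameters remain independent in every posterior. These assumptions hold throughout.

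**Policies.** A policy may randomize and may leave facilities idle. Its *score* $Y$ is the maximum of its outcomes and a reference value $y^*\in[0,1]$, and its EI is $E[Y]-y^*$. An *$H$-policy* always finishes by time $H$, and $\mathrm{EI}^*(H)$ is the supremum of EI over $H$-policies. A policy that recommends $\hat x$ has *regret* $E[\max_x f(x)-f(\hat x)]$.

**Pooled and Private Resources.** Fix a set $S$ of *pooled* resources that includes every resource needed by two or more types. Each other resource is *private* to the type that needs it. Our planner makes pooled resources in *orders*, which are bundles of production actions. The *weight* of an order is its longest action duration plus its total action duration divided by $L_p$. We distinguish two cases.

*General case.* The cost function $C$ is arbitrary. An order for $r\in S$ consists of $L_p$ copies of $A_r$ and has weight $2\tau_r$. Set
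$$\beta(x)=\sum_{r\in S}\frac{2\tau_rC_r(x)}{a_rL_p},\qquad T_0=2\sum_{r\in S}\tau_r,\qquad B=3H.$$

*Partition case.* Each resource $r$ is consumed in a fixed amount $c_r$, either by exactly the experiments of one type or by all experiments. Let $S$ consist of the latter resources, and use the general case if there are none. Let $K$ be the largest integer with $\sum_{r\in S}\tau_r\lceil Kc_r/a_r\rceil\le L_pH$. No $H$-policy runs more than $K$ experiments. We may assume that $K\ge1$ and that $\tau_r\le H$ on $S$, since otherwise an $H$-policy can run nothing. An order consists of $\lceil Kc_r/a_r\rceil$ copies of $A_r$ for each $r\in S$, and has weight at most $2H$. Set
$$\beta(x)=2H/K,\qquad T_0=2H,\qquad B=4H.$$

The *load* of a run is the sum of $\tau/L_e+\beta(x)$ over its experiments, plus the sum of $\tau_r/L_p$ over its private production actions. Two facts hold in both cases.

(F1) If orders are placed only as needed, their total weight is at most $T_0$ plus the sum of $\beta(x)$ over the experiments supplied. The sum pays for the used orders, and $T_0$ pays for the last order of each kind.

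(F2) Every run of an $H$-policy has load at most $B$. Lab time contributes at most $H$. In the general case, the rest is at most twice the line time divided by $L_p$. In the partition case, private production contributes at most $H$ and the terms $\beta(x)$ at most $2H$.

## Planning with Targets and Prices

**Campaigns.** A *campaign* for type $i$ is a policy that uses only the experiments and private production actions of that type. It starts with no private stock, performs boundedly many activities, and finishes by time $H$. It is planned as if labs and lines were unlimited and pooled resources were always at hand. We write $Y_\psi$ for the score of campaign $\psi$ and $\bar\ell(\psi)$ for its expected load. If all resources are pooled, choosing a campaign amounts to batch BO with $\lfloor H/\tau\rfloor$ batches and a fee per experiment.

Campaigns have two properties that we need.

*Union.* Running two campaigns side by side, with separate runs and stocks, gives a campaign $\psi\cup\psi'$. Its score is the larger of the two scores, and its load is the sum of the two loads.

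*Restriction.* Take an $H$-policy. Fix its coin tosses and, for every $j$, the outcome of the $j$th run of each experiment outside type $i$. Its type-$i$ activities then depend only on completed type-$i$ outcomes, so they form a campaign.

**Definition 1 (Solver)** *Let $\alpha\ge1$. An $\alpha$-solver takes the posterior of one type, a target $u$ and a price $\lambda>0$. It returns a campaign $\psi$, together with $\bar\ell(\psi)$ and $\Pr[Y_\psi>u]$, such that every campaign $\psi'$ satisfies*
$$E(Y_\psi-u)^+-\frac{\lambda}{\alpha}\bar\ell(\psi)\ \ge\ E(Y_{\psi'}-u)^+-\lambda\bar\ell(\psi').$$

An exact solver has $\alpha=1$. For larger $\alpha$, it suffices to match the exact optimizer's expected excess over $u$ with at most $\alpha$ times its load. Guarantees of this form are familiar from Lagrangian approximation algorithms (Jain and Vazirani 2001).

**The Planner.** Given $\varepsilon\in(0,1/2]$, put
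$$q=\frac1{2\alpha},\qquad \delta=\frac{\varepsilon}{3\alpha(N+2)}.$$
The planner works in rounds, each computed from the current posterior by two nested bisections. The bisections only maintain a bracket and need no monotonicity.

*Choosing the target.* Fix $\lambda$. Let $p(u)$ be the sum over types of $\Pr[Y_\psi>u]$, where $\psi$ is the solver's answer at $(u,\lambda)$. Since $p(-1)=N$ and $p(1)=0$, bisection finds $u^-<u^+\le u^-+\delta$ with $p(u^-)>q\ge p(u^+)$.

Each type independently draws one of these two targets and runs the corresponding campaign. It *succeeds* if its score exceeds the target it drew. We choose the common drawing probability so that the expected number of successes is exactly $q$. Call this round $\mathcal R(\lambda)$, and let $\bar\ell(\lambda)$ be its expected total load.

*Choosing the price.* If $\bar\ell(\delta/B)\le B/q$, use $\lambda=\delta/B$. Otherwise, note that comparison with the empty campaign bounds each solver answer by $\bar\ell(\psi)\le\alpha/\lambda$. Hence $\bar\ell(N/B)\le\alpha B\le B/q$. Bisection then finds $\lambda^-<\lambda^+\le\lambda^-+\delta/B$ with $\bar\ell(\lambda^-)>B/q\ge\bar\ell(\lambda^+)$. Toss one coin to select between these prices so that the expected load is exactly $B/q$.

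In either case, averaging over the selected price gives
$$E\,\bar\ell(\lambda)\le 2\alpha B,\qquad E\big[\lambda\,(q\bar\ell(\lambda)-B)\big]\ge-\delta.\tag{1}$$
In the first case this follows from $\lambda B=\delta$. In the second, $q\bar\ell(\lambda)-B$ has mean zero and is at least $-B$. We may therefore replace the leading factor $\lambda$ by $\lambda-\lambda^-\in[0,\delta/B]$.

The planner executes $\mathcal R(\lambda)$ to completion. It stops if any type succeeded, and otherwise begins another round.

**Approximation Bound.** We compare a round with a competitor only on the event that the planner stops.

**Proposition 1** *Fix a posterior, a price $\lambda$ and an $H$-policy $\pi^*$. Run $\mathcal R(\lambda)$ and $\pi^*$ on the same hidden parameters, with independent noise and coins. Let $M$ be the best score in the round, $Y^*$ the score of $\pi^*$, and $\mathcal E$ the event that some type succeeds. Then*
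$$E\big[(M-Y^*)\mathbf 1_{\mathcal E}\big]\ \ge\ \lambda\big(q\bar\ell(\lambda)-B\big)-(N+1)\delta .$$

*Proof.* Write $u=u^+$. Let $\psi_i$ be the randomized campaign of type $i$, with score $Y_i$ and expected load $\bar\ell_i$. Let $Y_i^*$ and $\ell_i^*$ be the score and load of the type-$i$ activities of $\pi^*$. Put
$$w_i=(Y_i-u)^+,\qquad v_i=(Y_i^*-u)^+.$$
A successful type has $Y_i>u-\delta$, and an unsuccessful one has $w_i=0$. Considering $\mathcal E$ and its complement separately gives
$$(M-Y^*)\mathbf 1_{\mathcal E}\ \ge\ \max_i w_i-\max_i v_i-\delta.\tag{2}$$

*Splitting over types:* Let $Z_i$ indicate that no type other than $i$ succeeds, and define
$$D_i=Z_i(w_i-v_i)^+-(v_i-w_i)^+.$$
We claim that on every run
$$\max_i w_i-\max_i v_i\ \ge\ \sum_i D_i.\tag{3}$$
Suppose that some $i$ has $Z_i=1$ and $w_i>v_i$. Then $w_j=0$ for $j\ne i$, so the right side equals $w_i-\sum_jv_j$, and (3) holds. If there is no such $i$, the right side equals $-\sum_i(v_i-w_i)^+$, and (3) holds again.

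*Bounding one type:* Changing the target from $u^-$ to $u$ lowers any expected excess by an amount between $0$ and $\delta$. Definition 1 therefore gives, for every campaign $\psi'$,
$$E\,w_i-E(Y_{\psi'}-u)^+\ \ge\ \frac\lambda\alpha\bar\ell_i-\lambda\bar\ell(\psi')-\delta.\tag{4}$$

Let $\mathcal F_i$ consist of the coins of $\pi^*$ together with the parameters, noise and coins of all other types in both executions. It determines $Z_i$ and is independent of the parameter, noise and coins of type $i$. Given $\mathcal F_i$, the policy $\pi^*$ restricts to a campaign $\psi_i^*$ with expected load $E[\ell_i^*\mid\mathcal F_i]$.

If $Z_i=1$, then $D_i=w_i-v_i$, and we apply (4) to $\psi_i^*$. If $Z_i=0$, then $D_i=w_i-\max(w_i,v_i)$, and we apply (4) to $\psi_i\cup\psi_i^*$. Together these give
$$E[D_i\mid\mathcal F_i]\ \ge\ \frac\lambda\alpha\bar\ell_i-\lambda E[\ell_i^*\mid\mathcal F_i]-\lambda(1-Z_i)\bar\ell_i-\delta.$$
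Since $\Pr[Z_i=0]\le q$ and $1/\alpha-q=q$, we obtain
$$E\,D_i\ge\lambda\big(q\bar\ell_i-E\,\ell_i^*\big)-\delta.$$
Sum over $i$, use $\sum_i\ell_i^*\le B$ from (F2), and apply (2) and (3). □

**Scheduling a Round.** Campaigns are planned for unlimited facilities. We execute them on the real ones by list scheduling (Graham 1966).

An activity with planned start $s$ is *released* once all activities of its campaign with planned finish at most $s$ have really finished. The outcomes that determine it are then known. The private stock also suffices, because planned production up to any time covers planned consumption up to that time.

A released experiment reserves its pooled resources, and just enough orders are placed to cover all reservations so far. The experiment becomes *ready* when the orders placed up to that moment are complete. Production actions are ready as soon as they are released or ordered. No facility idles while a ready activity awaits it. Leftover pooled stock carries over to later rounds.

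**Proposition 2** *On every run, $J$ rounds with total load $\ell$ take time at most $JH+\ell+T_0$.*

*Proof.* Assign each instant of a round to the first class that applies.

1. All labs are busy. These instants total at most the lab time divided by $L_e$.
2. All lines are busy. These total at most the line time divided by $L_p$.
3. Some order is incomplete. As a line is idle, the action of that order that finishes last is running. Each order thus accounts for at most its longest action duration.
4. None of the above holds. Then every released, unfinished activity is running.

For class 4, take the campaign activity that finishes last, then the activity whose completion released it, and so on back to the start of the round. The intervals from release to completion along this chain cover the round. The planned intervals of the chain are disjoint within $[0,H]$. At each instant of class 4 a chain activity is running, so this class totals at most $H$.

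Over all rounds, the contribution of orders to classes 2 and 3 is at most their total weight. Now apply (F1) and the definition of load. □

The two propositions give our main result.

**Theorem 1** *Consider a finite BOR domain with $N$ independent types, outcomes in $[0,1]$ and empty initial stock. Given an $\alpha$-solver and $\varepsilon\in(0,1/2]$, the planner has expected improvement at least $\mathrm{EI}^*(H)-\varepsilon$. Its expected duration is at most*

- *$25\alpha^2H$ in the partition case, and*
- *$18\alpha^2H+2\sum_{r\in S}\tau_r$ for an arbitrary cost function.*

*It makes $O(\alpha N\log^2(\alpha N/\varepsilon))$ solver calls in expectation.*

*Proof.* Given the history and the price, types succeed independently, with probabilities summing to $q\le1/2$. Each round is therefore the last with probability at least
$$1-e^{-q}\ge2(1-e^{-1/2})\,q.$$
The number $J$ of rounds satisfies $E\,J\le2.55\alpha$.

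Fix an $H$-policy $\pi^*$, and imagine running it once on the same hidden parameters, with its own noise and coins. Given the planner's history before round $k$, this run is distributed as $\pi^*$ under the current posterior. Let $M_k$ be the best score in round $k$. Proposition 1 and (1) give
$$E\big[(M_k-Y^*)\mathbf 1_{J=k}\big]\ \ge\ -(N+2)\delta\,\Pr[J\ge k].$$
Summing over $k$ yields $E\,M_J\ge E\,Y^*-(N+2)\delta\,E\,J\ge E\,Y^*-\varepsilon$. The planner's score is at least $M_J$, which proves the bound on EI.

By (1), the expected total load is at most $2\alpha B\cdot E\,J$. Proposition 2 then bounds the expected duration by $2.55\alpha(H+2\alpha B)+T_0$. Substituting $B$ and $T_0$ gives the two stated bounds. Finally, a round tries $O(\log(N/\delta))$ prices and $O(\log(1/\delta))$ targets per price, with $N$ solver calls per target. □

## Extensions and Limits

**Regret.** A large noisy outcome need not indicate a good experiment. To handle this, we let campaigns declare *confirmations*. A confirmation is a commitment to $m$ fresh runs of one experiment. The score of a campaign is now its largest confirmation average, or $0$ if it has none.

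**Corollary 1** *In the setting of Theorem 1, suppose that the noise variance is always at most $\sigma^2$. Suppose also that, for every $x$, some $H$-policy completes $m\ge1$ runs of $x$. Given an $\alpha$-solver for campaigns of horizon $2H$ with priced confirmations, there is a planner of expected duration $O(\alpha^2H)+T_0$ whose regret exceeds that of any $H$-policy by at most $4\alpha\sigma/\sqrt m+\varepsilon$.*

*Proof.* Define orders, loads and $B$ for horizon $2H$, and add $B$ to the load for each confirmation. Extend the competitor by confirming its recommendation $x^*$. It then finishes by time $2H$, has load at most $2B$, and has expected score $E f(x^*)$.

Union and restriction hold for the new score and load, so the proof of Theorem 1 applies with $2B$ in place of $B$. The planner's expected score is at least $Ef(x^*)-\varepsilon$. Its expected load is at most $10.2\alpha^2B$, so it makes at most $10.2\alpha^2$ confirmations in expectation.

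Recommend the experiment $\hat x$ with the best confirmation average, or any experiment if none was confirmed. Let $\xi_j$ be the error of the $j$th average. Then $f(\hat x)$ is at least the score minus $(\sum_j\xi_j^2)^{1/2}$. Each confirmation is declared before its noise is drawn, so $E\sum_j\xi_j^2\le10.2\alpha^2\sigma^2/m$. Jensen's inequality completes the proof. □

For noise-free experiments that are each feasible within $H$, the planner thus attains the optimal regret up to $\varepsilon$.

**Hard Deadlines.** Standard rounding and repetition give a deadline guarantee at a logarithmic cost. A *capped* $\alpha$-solver satisfies Definition 1 within the class of campaigns whose load is at most $B$ on every run.

**Proposition 3** *In the setting of Theorem 1, given a capped $\alpha$-solver and $\eta\in(0,1/2]$, there is a planner with expected improvement at least $(1-\eta)\mathrm{EI}^*(H)-\varepsilon$ that always finishes within $O(\alpha^2H\log(1/\eta))+T_0$.*

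*Proof.* Build each round with the current best score $y$ as its reference value. Then $u\ge y$, because $p(u)<1$. Let $s_i$ indicate success of type $i$. We have
$$s_i(Y_i-y)\ge w_i+s_i(u-y-\delta),\qquad (Y^*-y)^+\le u-y+\sum_iv_i.$$
Restrictions of $\pi^*$ are capped by (F2), so (4) applies to them. Combining these facts and averaging over the price with (1) gives
$$\sum_iE[s_i(Y_i-y)]\ \ge\ q\,E(Y^*-y)^+-(N+2)\delta.$$

Now toss the price coin separately for each type. This changes neither the sum above, nor the expected load, nor the expected number of successes. Stop releasing activities if the round's load would exceed $(8\alpha+1)B$.

For each $i$, consider the event that the other campaigns, run in full, all fail and have total load at most $8\alpha B$. It is independent of type $i$ and has probability at least $1-q-1/4\ge1/4$. On this event the round is completed. At most one type can be the sole success, so the expected gain of the round is at least a quarter of the displayed sum.

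Let $\Delta_k$ be $E\,Y^*$ minus the planner's expected score after $k$ rounds. Then
$$\Delta_{k+1}\le\Big(1-\frac1{8\alpha}\Big)\Delta_k+\frac{(N+2)\delta}{4}.$$
Running $\lceil8\alpha\ln(1/\eta)\rceil$ rounds, regardless of successes, gives $\Delta_k\le\eta\Delta_0+\varepsilon$. Proposition 2, applied to the released activities, bounds the time. □

**Open-Ended Competitors.** Theorem 1 gives the planner a random duration while holding its competitor to a deadline. With one lab and no noise, this asymmetry can be removed. We follow the local approximation approach of Scully and Doval (2024) and Chawla et al. (2024).

Consider sequential noise-free experiments with positive fees and no deadline, and write $\bar\phi$ for an expected total fee. For a policy $\psi$ on one type, let
$$G_\psi(y)=E(Y_\psi-y)^+,\qquad g(y)=\max_\psi\big[G_\psi(y)-\bar\phi(\psi)\big].$$
No experiment need be repeated, so the maximum is over finitely many deterministic policies.

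**Proposition 4** *Each type has a finite list of policies such that, for every $y\in[y^*,1]$, the union $\psi$ of some initial segment of the list satisfies $G_\psi(y)-\bar\phi(\psi)/16\ge g(y)$.*

*Proof.* The empty segment serves wherever the empty policy is optimal. For each integer $j$, let $I_j$ be the compact set of $y\in[y^*,1]$ at which some optimal deterministic policy has expected fee in $(2^{j-1},2^j]$.

Suppose that $I_j$ is nonempty. Let $z=\min I_j$, and let $\psi$ be such a policy at $z$. For $y\ge z$ and any $\psi'$,
$$G_{\psi'}(y)-G_\psi(y)\le E\big(Y_{\psi'}-\max(Y_\psi,z)\big)^+=G_{\psi\cup\psi'}(z)-G_\psi(z)\le\bar\phi(\psi'),$$
where the last step uses optimality at $z$. Hence $d(y)=G_\psi(y)-g(y)$ is nonnegative on $I_j$.

If $d>2^{j-2}$ throughout $I_j$, put $\psi_j=\psi$. Otherwise, let $z'$ be the largest point of $I_j$ with $d(z')\le2^{j-2}$. Let $\psi'$ be a policy witnessing $z'\in I_j$, and put $\psi_j=\psi\cup\psi'$. For $y\le z'$,
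$$G_{\psi_j}(y)-G_\psi(y)\ \ge\ G_{\psi'}(z')-G_\psi(z')\ =\ \bar\phi(\psi')-d(z')\ \ge\ 2^{j-2}.$$
In both cases $G_{\psi_j}\ge g+2^{j-2}$ on all of $I_j$, and $\bar\phi(\psi_j)\le2^{j+1}$.

List the policies $\psi_j$ by increasing $j$. The segment ending at $\psi_j$ has expected fee at most $2^{j+2}=16\cdot2^{j-2}$, so it serves every $y\in I_j$. □

We use the following known result (Whittle 1980; Dumitriu, Tetali, and Winkler 2003; Brown and Smith 2013; see Chawla et al. 2024 for the finite form). Take independent finite acyclic decision processes with costly actions. One of them must finally be accepted in a terminal state, for the value of that state. Let $V_i(y)$ be the optimal net value of process $i$ alone when one may quit at any time and receive $y$. Let $W_i$ be independent variables with $E\max(y,W_i)=V_i(y)$ for all $y$. Then no policy has net value above $E\max_iW_i$. If every process is a Markov chain, the Gittins index policy attains this value.

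**Theorem 2** *For sequential noise-free experiments with independent types, there is an index policy, built from exact solutions for each type alone, such that*
$$E\,Y-\bar\phi/16\ \ge\ E\,Y^*-\bar\phi^*$$
*for every competitor with score $Y^*$ and expected fee $\bar\phi^*$. Consequently, in a noise-free BOR domain with $L_e=1$, a mixture of at most two such policies comes within $\varepsilon$ of the EI of every policy of expected duration at most $H$. Its own expected duration is at most $32H+\sum_r\tau_r$.*

*Proof.* View each type as a decision process that may be closed at any time, with its current score as terminal value. Then $V_i(y)=y+g_i(y)$ for $y\ge y^*$.

Now make each type follow its list, with fees divided by 16. Close it when stopping first becomes optimal against an outside option equal to its own current score. This defines a Markov chain. The gain from continuing is nonincreasing in the outside option, so this closing rule loses nothing against any outside option.

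By Proposition 4, the chain's value $\tilde V_i$ is at least $V_i$ on $[y^*,1]$. Both functions are constant below $y^*$ and equal to $y$ above $1$, so the inequality holds everywhere. Replacing the variables $W_i$ by the corresponding $\tilde W_i$, one at a time, therefore cannot decrease their expected maximum. The cited result gives the first claim.

For the second, give $x$ the size $\tau+\sum_r\tau_rC_r(x)/(a_rL_p)$ and a fee of $\lambda$ times its size. The competitor has expected total size at most $2H$. If the index policy has expected total size $b(\lambda)$, then
$$E\,Y-E\,Y^*\ge\lambda\big(b(\lambda)/16-2H\big).$$
Comparison with the empty policy gives $b(\lambda)\le16/\lambda$. The price bisection used for (1) thus yields a mixture of expected size at most $32H$ and loss at most $\varepsilon$. Execute it sequentially, pausing to run all lines on a resource whenever that resource is short. This takes at most the total size plus $\sum_r\tau_r$. □

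**The Start-Up Time.** Dolatnia et al. also consider *r-uniform* cost functions, in which all experiments that need a resource need the same amount of it. The partition bound does not extend to this class.

We use a theorem of Manurangsi (2017). There is a constant $c>0$ such that, with $\gamma=n^{-1/(\log\log n)^c}$, the Exponential Time Hypothesis (ETH) rules out distinguishing in polynomial time between $n$-vertex graphs that contain a $k$-clique and those in which every $k$ vertices span at most $\gamma\binom k2$ edges. Under randomized ETH, the same reduction rules out randomized algorithms.

**Theorem 3** *Assume randomized ETH. No planner using polynomial computation per unit of elapsed time attains $\mathrm{EI}^*(H)/2$ with expected duration at most $\gamma^{-1/3}H$ on all r-uniform domains with $n$ resources. This holds even if each type is a single noise-free experiment that needs two resources.*

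*Proof.* Given a graph and $k\ge2$, create a resource for each vertex, with $\tau_r=1$ and $a_r=n$. Create an experiment for each edge, consuming one unit of each endpoint. Its value is $1$ with probability $p=1/\binom k2$ and $0$ otherwise, independently of the other edges. Set $\tau=1$, $L_p=1$, $L_e=n^2$, $y^*=0$ and $H=k+1$. Write $s=\gamma^{-1/3}$.

If there is a $k$-clique, producing its vertices and testing its edges shows that $\mathrm{EI}^*(H)\ge1-1/e$. The planner then finds a $1$ with probability above $0.3$. By Markov's inequality, it does so by time $20sk\ge10sH$ with probability at least $0.2$.

In the other case, the planner has produced at most $20sk$ distinct resources by that time. Averaging over $k$-subsets shows that they span at most $\gamma(20sk)^2/2$ edges. Each newly tested edge has value $1$ with probability $p$. The probability of finding a $1$ is therefore at most $800s^2\gamma=o(1)$. Simulating the planner up to time $20sk$ distinguishes the two cases. □

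## Summary

For finite BOR domains with independent types and empty initial stock, we reduced joint production and experiment planning to single-type planning. With an exact solver, the reduction preserves the optimal expected improvement to any tolerance. Its expected slowdown is constant for partition cost functions. Other cost functions incur an additional start-up time, which efficient planners cannot drop under randomized ETH. We have not obtained a constant slowdown under a hard deadline, removed the noise term from the regret bound, or treated correlated types.

## References

Bowers, R.; Lindgren, E.; and Waggoner, B. 2025. Prophet inequalities for bandits, cabinets, and DAGs. arXiv:2502.08976.

Brown, D. B., and Smith, J. E. 2013. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research* 61(3):644–665.

Chawla, S.; Christou, D.; and Dang, T. 2025. Commitment gap via correlation gap. arXiv:2508.20246.

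Chawla, S.; Christou, D.; Harlev, A.; and Scully, Z. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

Dolatnia, N.; Fern, A.; and Fern, X. 2016. Bayesian optimization with resource constraints and production. In *International Conference on Automated Planning and Scheduling*.

Dumitriu, I.; Tetali, P.; and Winkler, P. 2003. On playing golf with two balls. *SIAM Journal on Discrete Mathematics* 16(4):604–615.

Goel, A.; Guha, S.; and Munagala, K. 2010. How to probe for an extreme value. *ACM Transactions on Algorithms* 7(1).

Graham, R. L. 1966. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9):1563–1581.

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

Guha, S., and Munagala, K. 2007. Approximation algorithms for budgeted learning problems. In *ACM Symposium on Theory of Computing*.

Jain, K., and Vazirani, V. V. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48(2):274–296.

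Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending price optimally coordinates search. In *ACM Conference on Economics and Computation*.

Ma, W. 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research* 43(3):789–812.

Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *ACM Symposium on Theory of Computing*.

Pricopie, S.; Allmendinger, R.; López-Ibáñez, M.; Fare, C.; Benatan, M.; and Knowles, J. 2022. Expensive optimization with production-graph resource constraints: A first look at a new problem class. In *Genetic and Evolutionary Computation Conference*.

Scully, Z., and Doval, L. 2024. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.

Wang, W.; Gupta, A.; and Williams, J. 2022. Probing to minimize. In *Innovations in Theoretical Computer Science*.

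Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* 47(3):641–654.

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42(2):143–149.

Xie, Q.; Astudillo, R.; Frazier, P. I.; Scully, Z.; and Terenin, A. 2024. Cost-aware Bayesian optimization via the Pandora's box Gittins index. In *Advances in Neural Information Processing Systems*.
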